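# The Price of RATT: Random Labels Cost Nearly as Much as a Holdout Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be certified by reserving labels for a holdout set, or by the RATT method of Garg et al. (2021), which trains on all $n$ labeled points together with $m$ randomly labeled ones. The second route appears to spend no labels. In this paper, we show that it spends nearly $m$ of them. For every regularized empirical risk minimizer with binary labels, we construct a learner that leaves $\Omega(m/\log^3 m)$ labels unused and whose expected error, on every distribution, is at most the expected RATT bound. For learners that fit their training data as well as the Bayes classifier does, the saving grows to $nm/(n+2m)$ under a binomial split of the sample. An example shows that it cannot asymptotically exceed $nm/(n+m)$. We also determine how far the bound itself can be sharpened. For realizable classes of size $2^d$, the best complexity-free certificate obtainable from a RATT run has order $d/n+(d/n^2)^{1/3}$, for any number of labels and with unlimited unlabeled data. A holdout set attains $d/n$.

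## 1 Introduction

A holdout set certifies a classifier at a visible price: its labels cannot be used for training. Garg, Balakrishnan, Kolter and Lipton (2021) proposed an alternative called Randomly Assign, Train and Track (RATT). One gives random labels to $m$ unlabeled points, mixes them with the $n$ clean points, and trains once. If the classifier fits the clean labels but not the random ones, its population error is small. For empirical risk minimization (ERM), this guarantee needs no complexity measure and has a remainder of order $1/\sqrt m$.

RATT thus offers the precision of $m$ held-out labels while keeping every label in the training set. Of course, the random labels may hurt training and loosen the bound. But the harm depends on the class and the distribution, and one might hope that on favorable problems RATT certifies an error that no holdout procedure of similar precision can reach. Indeed, there are problems where RATT certifies error near $0$, while the same ERM has error $1$ once $\sqrt m\log m$ labels are removed (Section 3).

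We show that this advantage disappears when the holdout procedure may choose its own learner. Our main result converts any regularized ERM into a learner that uses $\Omega(m/\log^3m)$ fewer labels and has expected error at most the expected RATT bound (Theorem 1). The comparison holds on each distribution, with no assumption on the class and no loss of constants in the error. The unused labels form a holdout set. So, in expectation, RATT can improve on holdout validation by at most a factor of order $\log^{3/2}m$ in the remainder.

We then identify the constant in an important case. If a learner fits its training data at least as well as the Bayes classifier does, a holdout set of expected size $nm/(n+2m)$ can be extracted (Theorem 2). This covers any training algorithm, including gradient descent. An example shows that the size cannot exceed $nm/(n+m)$ (Theorem 3), so the two results agree to first order when $m/n$ is small.

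Finally, we ask whether a better formula or more unlabeled data could help. Both do, up to a point. In the realizable case with $k$ labels and a class of bounded size, the order $k/\sqrt n$ given by the original bound can be reduced to $n^{-2/3}$, and no further (Theorem 4).

Our comparisons concern information. The learners we construct call the original algorithm exponentially many times, so RATT may well retain a computational advantage.

## 2 Preliminaries

Labels lie in $\{-1,1\}$, except in Section 5. Let $\mathcal D$ be the data distribution. Replacing its label by a uniform one gives $\widetilde{\mathcal D}$, and flipping its label gives $\mathcal D'$. Thus $\widetilde{\mathcal D}=(\mathcal D+\mathcal D')/2$. We write $\mathcal E_{\mathcal D}(f)$ and $\mathcal E_S(f)$ for population and empirical 0-1 error, and $t_\pm=\max(\pm t,0)$. The letters $c,C$ denote positive universal constants.

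RATT draws $S\sim\mathcal D^n$ and $\widetilde S\sim\widetilde{\mathcal D}^m$ and computes $\hat f=\mathcal A(S\cup\widetilde S)$. Datasets are multisets, so $\mathcal A$ is not told which labels are random. Put $N=n+m$ and $\rho=n/N$. The *leading term* of RATT is
$$B=\mathcal E_S(\hat f)+1-2\mathcal E_{\widetilde S}(\hat f).$$
For ERM with $m<n$, the bound of Garg et al. at confidence $1-\delta$ is
$$\mathcal E_{\mathcal D}(\hat f)\le B+\Big(\sqrt2\,\mathcal E_{\widetilde S}(\hat f)+2+\frac m{2n}\Big)\sqrt{\frac{\log(4/\delta)}m}.\tag{1}$$

A *regularized ERM* minimizes the number of training mistakes plus a data-independent penalty $R(f)$ over a class $\mathcal F$. Ties are broken by a fixed order on $\mathcal F$, and we assume that this defines a measurable rule.

Let $W$ be a random dataset of size $N-1$ and let $(X,Y)\sim\mathcal D$ be independent of it. Define
$$e^\pm=\Pr\big[\mathcal A(W\cup\{(X,\pm Y)\})(X)\ne Y\big].$$
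These are the errors at a point that enters training with its true label and with the wrong label. Also define
$$g(W,x)=\frac12\sum_{\sigma=\pm1}\Pr\big[\mathcal A(W\cup\{(x,\sigma)\})(x)=1\big],$$
where the probability is over the internal randomness of $\mathcal A$, if any. Predicting $1$ with probability $g(W,X)$ has expected error $\bar e=(e^++e^-)/2$.

## 3 Lower Bound for RATT with ERM

We first state the main result and outline its proof. Full proofs are in Appendix A.

**Theorem 1.** *There are universal constants $c,m_0>0$ with the following property. For every regularized ERM and all $m_0\le m\le n$, there is a randomized learner that uses at most $n-cm/\log^3m$ labeled points and $2m$ unlabeled points, and whose output $f'$ satisfies, for every distribution $\mathcal D$,*
$$\mathbb E\,B\ \ge\ \mathbb E\,\mathcal E_{\mathcal D}(f')-\frac1{\sqrt m}.$$

The term $1/\sqrt m$ is smaller than the remainder in (1). Testing $f'$ on the unused labels and applying Hoeffding's inequality gives a holdout certificate with expectation at most
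$$\mathbb E B+C\sqrt{\frac{\log^3m\,\log(2/\delta)}m}.$$
Moreover, every lower bound for semi-supervised learning from $n-cm/\log^3m$ labels becomes a lower bound on what RATT can certify from $n$ labels.

The proof has three steps. First, we identify the quantity that RATT estimates. In this section, $W$ consists of $n$ clean and $m-1$ randomly labeled points.

**Lemma 1.** *For every learner, $\mathbb EB\ge e^--1/(2\sqrt m)$.*

Up to this small term, RATT's bound exceeds the error $\bar e$ of the rule $g$ by $(e^--e^+)/2$. Second, we show that for ERM this slack controls the effect of every single training label on $g$.

**Lemma 2.** *For a regularized ERM, $g$ takes values in $\{0,\frac12,1\}$, and changing one label of $W$ changes $g(W,x)$ by at most $\frac12$. Moreover, $e^--e^+=\Pr[g(W,X)=\frac12]$.*

Third, we trade the slack for labels. Pool the $m-1$ randomly labeled points with $s$ of the clean points, and view $g$ as a function of the $v=m-1+s$ labels in the pool. We estimate its mean using only about $s/2$ true labels. Write $z^I=\prod_{i\in I}z_i$, and set $\lambda_j=\binom{v-j}{s-j}/\binom vs$, with $\lambda_j=0$ for $j>s$.

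**Lemma 3.** *There is a universal $c_0\in(0,1)$ such that the following holds whenever $L\ge3$ and $0<\mu=s/v\le c_0/L^3$. Let $g(z)=\sum_I\hat g(I)z^I$ map $\{-1,1\}^v$ to $\{0,\frac12,1\}$ and change by at most $\frac12$ when one coordinate changes. Fix $y\in\{-1,1\}^v$. Let $Z$ equal $y$ on a uniformly random set of $s$ coordinates and be uniform elsewhere. Let $K$ contain each coordinate independently with probability $\mu/2$, and put*
$$G=\sum_{I\subseteq K}\hat g(I)\,\lambda_{|I|}\,(2/\mu)^{|I|}\,y^I.\tag{2}$$
*Then $\mathbb EG=\mathbb Eg(Z)$ and*
$$\mathbb E\,G_-\le\tfrac12\Pr[g(Z)=\tfrac12]+e^{-L}.$$

*Proof sketch.* The estimator reads $y$ only on $K$, and it is unbiased term by term. The difficulty is that it can leave $[0,1]$, and so cannot be used directly as a probability. Let $a=\mathbb Eg(Z)$ and $\tau=\max(\Pr[g(Z)=\frac12],e^{-L})$. If $a$ is not much larger than $\tau$, hypercontractivity shows that the standard deviation of $G$ is at most $\tau/2$. Otherwise, every derivative of $g$ is small relative to $a$. A high-moment bound then keeps the low-degree part of $G$ positive, and the high-degree part is negligible. ∎

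Clipping $G$ to $[0,1]$ therefore costs at most the slack $(e^--e^+)/2$, plus $e^{-L}$. Taking $L=\log m$ gives Theorem 1.

**Why the learner must change.** Let $X$ be uniform on $[0,1]$ and $Y=1$. Let $\mathcal F$ contain the constant $1$, with penalty $\frac12$. Let it also contain, with no penalty, every function that equals $1$ on at most $M=n-\lceil\sqrt m\log m\rceil$ points. ERM returns the constant exactly when positive labels outnumber negative labels by more than $M$. Under RATT the difference is $n+O_P(\sqrt m)$, so $B\to0$ in probability. On $M$ or fewer clean points, the same ERM memorizes the sample and has error $1$.

## 4 Lower Bound for RATT with General Learners

We now allow any training algorithm and aim for exact constants. For this purpose we use a *binomial split*: each of the $N$ points is clean with probability $\rho$, independently. Then $n$ and $m$ are the expected sizes of $S$ and $\widetilde S$, and we normalize the two error counts in $B$ by $n$ and $m$.

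Let $f^*$ be a Bayes classifier for $\mathcal D$, and let
$$\Gamma=\mathbb E\big[\mathcal E_{S\cup\widetilde S}(\hat f)-\mathcal E_{S\cup\widetilde S}(f^*)\big]$$
measure how much the learner underfits. For example, $\Gamma\le0$ for unregularized ERM over any class containing $f^*$.

**Theorem 2.** *Under the binomial split, every learner $\mathcal A$ has a counterpart with the following properties. It holds out a random subset of $S$ of expected size $nm/(n+2m)$, and replaces each held-out point by a fresh unlabeled point. Its output $f'$ satisfies, for every $\mathcal D$,*
$$\mathbb EB\ \ge\ \mathbb E\,\mathcal E_{\mathcal D}(f')-\Gamma.$$

Suppose that $\Gamma\le0$ and $m\le n$. The holdout size $H$ is binomial with mean at least $m/3$. Hoeffding's inequality permits the remainder $\sqrt{\log(4/\delta)/(H+1)}$, whose mean is at most $\sqrt{3\log(4/\delta)/m}$. Hence the *entire* holdout certificate is smaller, in expectation, than the right side of (1).

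*Proof sketch.* We evaluate the multilinear extension of $g$ at a vector that equals $(2-\rho)y_i$ on retained labels and $0$ elsewhere. This preserves the mean and reduces the variance. Rounding the result multiplies the excess error over $f^*$ by at most $1+\rho$. An exact identity shows that $\mathbb EB+\Gamma$ already contains this factor. See Appendix B. ∎

The next example limits the size of the holdout set in both theorems. It also shows that there are problems on which RATT uses its labels efficiently.

**Theorem 3.** *Fix $\epsilon,\rho\in(0,1)$ and let $N\to\infty$. There are $\gamma>0$, classes $\mathcal F_N$, and families of distributions with a common known input marginal and Bayes classifiers in $\mathcal F_N$, such that:*

1. *For ERM, $B\to(1-\gamma)/2$ in probability, uniformly over the family, under either split.*
2. *Every learner using at most $(1-\epsilon)n^2/(n+m)$ labels has expected error at least $\frac12-o(1)$ on some member of the family.*

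Since $n-n^2/(n+m)=nm/(n+m)$, the number of labels that can always be saved when $\Gamma\le0$ lies asymptotically between
$$\frac{nm}{n+2m}\qquad\text{and}\qquad\frac{nm}{n+m}.$$
At the sizes $n=40{,}000$ and $m=8{,}000$ used by Garg et al., these expressions are about $5{,}700$ and $6{,}700$.

## 5 Limits of Sharper Certificates

So far we have kept the formula $B$. We now optimize over all formulas and all $m$, and allow $k\ge2$ labels, with random labels uniform on $\{1,\dots,k\}$.

A *certificate* is any function $U(S,\widetilde S,\hat f)\in[0,1]$. It may inspect $\hat f$ everywhere, but, like (1), it is not told the class. It is *valid* if $\Pr[\mathcal E_{\mathcal D}(\hat f)\le U]\ge0.9$ for every distribution and for ERM over every finite class with any fixed tie-breaking order. The input space is infinite. Define
$$V(n,d,k)=\inf_m\ \inf_{U\text{ valid}}\ \sup\ \mathbb EU,$$
where the supremum is over ERMs with $|\mathcal F|\le2^d$ and distributions on which some $f\in\mathcal F$ has zero error.

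**Theorem 4.** *For all integers $1\le d\le n$ and $k\ge2$,*
$$c\Big[\frac dn+\Big(\frac d{n^2}\Big)^{1/3}\Big]\ \le\ V(n,d,k)\ \le\ C\Big[\frac dn+\Big(\frac d{n^2}\Big)^{1/3}\Big].$$

*Proof sketch.* With $m$ random labels, a certificate cannot detect memorization on a region of mass $c\sqrt{k/m}$. The same labels can raise the error of ERM to order $d/n+dm/(kn^2)$. Balancing these terms gives the lower bound. It is attained by the multiclass RATT formula with a smaller remainder, at $m\asymp k\max\{n,(n^2/d)^{2/3}\}$. See Appendix C. ∎

**Implications.** The multiclass bound of Garg et al. has a remainder of order $k/\sqrt m$ and is used with $m<n$. By Theorem 4, taking more random labels than clean ones removes the dependence on $k$. However, no amount of unlabeled data closes the gap to a holdout set when $d\ll\sqrt n$. Certifying error $\varepsilon$ through RATT takes order $d/\varepsilon+\sqrt d/\varepsilon^{3/2}$ labels. Training on half the sample and testing on the other half takes order $d/\varepsilon$.

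## 6 Discussion and Connections to Prior Work

**Certificates from label noise.** Garg et al. (2021) and Bansal et al. (2021) derive upper bounds from a learner's response to corrupted labels. The validity argument in Theorem 4 adapts the proof of Garg et al. Impossibility results for generalization bounds, such as those of Nagarajan and Kolter (2019) and Gastpar et al. (2024), exhibit problems on which a bound is loose. Theorems 1 and 2 instead hold on every distribution. We know of no earlier comparison of this kind between RATT and holdout validation.

**Noise versus erasure.** The closest antecedent is the comparison of channels. Revealing a bit with probability $\rho^2$ is *less noisy* than passing it through a binary symmetric channel with correlation $\rho$, and this order tensorizes (Polyanskiy and Wu, 2017, Section 6). Makur and Polyanskiy (2018) characterize the order through $\chi^2$-divergence. These results suggest the count $\rho^2N=n^2/(n+m)$, but they do not order 0-1 risks. A uniform bit is guessed with error $(1-\rho)/2$ from its noisy copy, and with larger error if it is revealed with any probability below $\rho$. Our proofs overcome this obstacle by using the slack in RATT's bound.

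**Randomization versus splitting.** Selective inference uses added noise as an alternative to sample splitting (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2023). There the two are matched through Fisher information in a parametric model. Our comparison is of finite-sample classification error for arbitrary classes.

**Other related work.** Retraining with each candidate label, as in the definition of $g$, is familiar from conformal prediction (Vovk et al., 2005). The estimator (2) uses the weighting of Horvitz and Thompson (1952). That low influences keep a multilinear extension nearly bounded is an idea of Mossel et al. (2010); we need a loss *linear* in the influence bound. Our moment inequality (7) follows the replacement argument of Keevash et al. (2024). The rounding in Theorem 2 uses the mean–variance bound of Scarf (1958). Theorem 3 is a coding argument with a strong converse (Wolfowitz, 1957). For $k=2$, the term $dm/n^2$ in Theorem 4 is the familiar cost of bounded label noise (Massart and Nédélec, 2006).

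## 7 Conclusion and Future Work

For binary regularized ERM, the error that RATT certifies can be reached while leaving nearly $m$ labels unused. In the realizable case, the best certificate obtainable from a RATT run can be polynomially worse than a holdout certificate.

Several questions remain. We do not know whether the logarithms in Theorem 1 are needed, or how its saving depends on the number of labels $k$. For gradient descent, our comparison retains the term $\Gamma$. Finally, our conversions are inefficient, and it would be interesting to know whether RATT can beat every polynomial-time holdout procedure.

# Supplementary Material

We use the following standard results.

**Fact 1 (Hypercontractivity; O'Donnell, 2014, Chapters 9 and 10).**

(a) For independent uniform signs $\varepsilon_i$ and $q\ge2$,
$$\Big(\mathbb E\Big|\sum_Ic_I\varepsilon^I\Big|^q\Big)^{2/q}\le\sum_I(q-1)^{|I|}c_I^2.$$

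(b) Let $z_i$ be independent signs with mean $\mu$, taking each value with probability at least $p$. Let $f=\sum_Ic_I\prod_{i\in I}(z_i-\mu)$. If $q>2$ and $0\le\eta\le p^{1-2/q}/(q-1)$, then
$$\sum_I\big(\eta(1-\mu^2)\big)^{|I|}c_I^2\le\big(\mathbb E|f|^{q/(q-1)}\big)^{2(q-1)/q}.$$

**Fact 2 (Binomial estimates).** The largest atom of $\mathrm{Bin}(j,\frac12)$ is at most $1/\sqrt{j+1}$. For $1\le s<v$, we have $\Pr[\mathrm{Bin}(v,s/v)=s]\ge1/\sqrt{8s}$. Every binomial $T$ satisfies $\mathbb E[1/(T+1)]\le1/\mathbb ET$.

## A Proofs from Section 3

### A.1 Proof of Lemma 1

A randomly labeled point carries its true label with probability $\frac12$, and the other training points are distributed as $W$. Thus $\mathbb E\mathcal E_{\widetilde S}(\hat f)=\frac12e^++\frac12(1-e^-)$, which gives
$$1-2\,\mathbb E\mathcal E_{\widetilde S}(\hat f)=e^--e^+.$$

Next, $\mathbb E\mathcal E_S(\hat f)$ is the quantity $e^+$ computed with a dataset $W'$ of $n-1$ clean and $m$ random points. Each of $W,W'$ consists of $J$ independent draws from $\mathcal D'$ and $N-1-J$ from $\mathcal D$. Here $J\sim\mathrm{Bin}(m-1,\frac12)$ for $W$ and $J\sim\mathrm{Bin}(m,\frac12)$ for $W'$. By unimodality, the total variation distance between these binomials is half the largest atom of the first. Fact 2 gives $\mathbb E\mathcal E_S(\hat f)\ge e^+-1/(2\sqrt m)$. Adding the two relations proves the lemma. ∎

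### A.2 Proof of Lemma 2

ERM is deterministic, so $g\in\{0,\frac12,1\}$. Let $W,W'$ differ in at most one label, and let $\Phi,\Phi'$ be their penalized mistake counts. Put
$$f=\mathcal A(W\cup\{(x,-1)\}),\qquad f'=\mathcal A(W'\cup\{(x,1)\}).$$
We claim that $f(x)=1$ and $f'(x)=-1$ cannot both hold. If they did, optimality would give
$$\Phi(f)+1\le\Phi(f'),\qquad\Phi'(f')+1\le\Phi'(f).$$
At least one inequality is strict, because ties follow a fixed order. Hence $(\Phi-\Phi')(f')-(\Phi-\Phi')(f)>2$, contradicting $|\Phi-\Phi'|\le1$.

The claim excludes $g(W,x)=1$ together with $g(W',x)=0$, so $g$ changes by at most $\frac12$. With $W'=W$, it shows that when $g=\frac12$ the prediction at $x$ equals the inserted label. This event therefore contributes to $e^-$ and not to $e^+$. When $g\in\{0,1\}$, the two contributions are equal. ∎

### A.3 Proof of Lemma 3

Replacing $g(z)$ by $g(y_1z_1,\dots,y_vz_v)$, we may assume $y=\mathbf1$. We identify functions on the cube with multilinear polynomials, and write $\partial_I$ for the mixed derivative in the coordinates of $I$. For $\theta>0$, define
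$$\|f\|_\theta^2=\sum_I\theta^{|I|}\,|\partial_If(\mu\mathbf1)|^2.$$
This equals $\mathbb E|f(u)|^2$ whenever the $u_i$ are independent with mean $\mu$ and variance $\theta$. The binomial theorem gives
$$\sum_I\alpha^{|I|}\|\partial_If\|_\theta^2=\|f\|_{\alpha+\theta}^2.\tag{3}$$

Let $M$ be the linear operator with $Mu^I=\lambda_{|I|}\mu^{-|I|}u^I$, and let $w_i=2\cdot\mathbb 1[i\in K]$. Then $G=(Mg)(w)$. The $w_i$ are independent, with mean $\mu$ and variance at most $2\mu$. Since $\mathbb EZ^I=\lambda_{|I|}$, we have $(Mf)(\mu\mathbf1)=\mathbb Ef(Z)$ for every $f$. In particular $\mathbb EG=\mathbb Eg(Z)$.

The bound on $\mathbb EG_-$ has four parts. Set
$$a=\mathbb Eg(Z),\qquad\tau=\max\{\Pr[g(Z)=\tfrac12],e^{-L}\},\qquad\theta=\frac1{8L},\qquad\vartheta=\frac\theta8.$$
The constants $C,C_1$ below do not depend on $c_0$, which we take sufficiently small. In particular $\mu\le\frac14$. We write $\mathbb E_\mu$ for expectation under independent signs with mean $\mu$.

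**Part 1: the operator $M$.** We show that for every multilinear $f$ and every $I$,
$$\|\partial_IMf\|_\vartheta\le C2^{|I|}\|\partial_If\|_\theta,\qquad|\mathbb Ef(Z)-\mathbb E_\mu f|\le C\sqrt{\mu L}\,\|f\|_\theta.\tag{4}$$

For $\omega\in[-\pi,\pi]$, put
$$\varphi=1-\mu+\mu e^{\mathrm i\omega},\qquad t=\frac{e^{\mathrm i\omega}}\varphi,\qquad\nu=\frac{\varphi^ve^{-\mathrm is\omega}}{2\pi\Pr[\mathrm{Bin}(v,\mu)=s]}.$$
Extracting the coefficient of $e^{\mathrm i(s-j)\omega}$ in $\varphi^{v-j}$ gives $\int t^j\nu\,d\omega=\lambda_j\mu^{-j}$ for $0\le j\le v$. Therefore
$$(Mf)(u)=\int f(tu)\,\nu\,d\omega,\qquad\int\nu\,d\omega=1.$$
Since $|\varphi|\ge\frac12$, we have $|t|\le2$ and $|t-1|\le2|\omega|$. Also
$$|\varphi|^2=1-2\mu(1-\mu)(1-\cos\omega)\le1-3\mu\omega^2/\pi^2.$$
With Fact 2, this gives $|\nu|\le\sqrt s\,e^{-s\omega^2/7}$.

Let $\Delta=\mu(t-1)$, so that $v|\Delta|^2/\theta\le32\mu Ls\omega^2$. In one variable, the substitution $u\mapsto tu$ sends $\alpha+\beta(u-\mu)$ to $(\alpha+\beta\Delta)+\beta t(u-\mu)$. By Cauchy–Schwarz and $\vartheta|t|^2\le\theta/2$,
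$$|\alpha+\beta\Delta|^2+\vartheta|\beta t|^2\le\Big(1+\frac{2|\Delta|^2}\theta\Big)\big(|\alpha|^2+\theta|\beta|^2\big).$$
Operator norms multiply under tensor products of Hilbert spaces, so
$$\|f(t\,\cdot)\|_\vartheta\le e^{32\mu Ls\omega^2}\|f\|_\theta.$$
Expanding $f$ around $\mu\mathbf1$ and applying Cauchy–Schwarz also gives
$$|f(t\mu\mathbf1)-f(\mu\mathbf1)|\le\big((1+|\Delta|^2/\theta)^v-1\big)^{1/2}\|f\|_\theta\le\big(e^{32\mu Ls\omega^2}-1\big)^{1/2}\|f\|_\theta.$$
Integrate these two bounds against $|\nu|$, using $32\mu L\le1/14$ and $e^x-1\le xe^x$. Since $\partial_I[f(tu)]=t^{|I|}(\partial_If)(tu)$, we obtain (4).

**Part 2: the polynomial $F=Mg$.** Suppose $|f|\le1$ on the cube and $\alpha\ge\max\{\mathbb E_\mu|f|,e^{-L}\}$. Fact 1(b), with $q=L$, $p=\frac14$ and $\eta=1/(4L)$, gives
$$\|f\|_\theta\le\alpha^{1-1/L}\le e\alpha.\tag{5}$$
If $0\le f\le1$, then (4) and (5) give $|\mathbb Ef(Z)-\mathbb E_\mu f|\le\frac12\max\{\mathbb E_\mu f,e^{-L}\}$. Hence
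$$\mathbb E_\mu f\le2\max\{\mathbb Ef(Z),e^{-L}\}.$$
Applying this to $g$ and to $\chi=\mathbb 1[g=\frac12]$ yields $\mathbb E_\mu g\le2\max(a,\tau)$ and $\mathbb E_\mu\chi\le2\tau$.

By the hypothesis on $g$,
$$|\partial_ig|\le\tfrac14\big(\chi|_{z_i=1}+\chi|_{z_i=-1}\big).$$
Each sign has probability at least $\frac14$, so $\mathbb E_\mu|\partial_ig|\le\mathbb E_\mu\chi$. For the same reason, $\mathbb E_\mu|\partial_jf|\le2\mathbb E_\mu|f|$ for every $f$. Thus $\mathbb E_\mu|\partial_Ig|\le2^{|I|}\tau$ for $I\ne\emptyset$, while $|\partial_Ig|\le1$ on the cube. By (4) and (5), there is a universal $C_1\ge1$ with
$$\|F\|_\vartheta\le C_1\max(a,\tau),\qquad\|\partial_IF\|_\vartheta\le C_14^{|I|}\tau\quad(I\ne\emptyset).\tag{6}$$

**Part 3: a moment inequality.** Let $q\ge4$ be even and put $\Lambda=\mu q^2(3q)^{q-2}$. We show that every real multilinear $f$ satisfies
$$\mathbb Ef(w)^q\le\sum_I\Lambda^{|I|}\,\|\partial_If\|_{6\mu q}^q.\tag{7}$$

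Let $\zeta=w_i-\mu$, so that $|\zeta|\le2$. For real $\alpha,\beta$, Taylor's theorem gives
$$\mathbb E(\alpha+\beta\zeta)^q\le\alpha^q+2\mu\binom q2\beta^2(|\alpha|+2|\beta|)^{q-2}.$$
Distinguishing whether $2|\beta|\le|\alpha|/q$ shows that the last factor is at most $e\alpha^{q-2}+(3q\beta)^{q-2}$. Thus, for a uniform sign $\varepsilon$,
$$\mathbb E(\alpha+\beta\zeta)^q\le\mathbb E\big(\alpha+\beta\sqrt{6\mu}\,\varepsilon\big)^q+\Lambda\beta^q.$$
Applying this to each coordinate in turn, conditionally on the others, gives
$$\mathbb Ef(w)^q\le\sum_I\Lambda^{|I|}\,\mathbb E\big[(\partial_If)(\mu\mathbf1+\sqrt{6\mu}\,\varepsilon)^q\big],$$
where $\varepsilon$ is now a vector of independent signs. Fact 1(a) yields (7).

**Part 4: the negative part.** Let $q$ be an even integer in $[L+4,L+6]$, and put $r=\sqrt{2\mu/\vartheta}$. Since $\mu\le c_0/L^3$ and $q\le3L$, a small universal $c_0$ ensures
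$$8C_1^2r\le\frac1{9q},\qquad6\mu q\le\frac\vartheta{9C_1^2},\qquad\mu q^2\le\frac\vartheta{2C_1^2}.\tag{8}$$

Let $\ell\ge0$ be the least integer with $C_1r^{\ell+1}\max(a,\tau)\le\tau/2$. Expand $F$ in the variables $u_i-\mu$ and write $F=a+F_1+F_2$. Here $F_1$ contains the terms of degrees $1,\dots,\ell$, and $F_2$ contains the higher terms. By (6),
$$\mathbb E|F_2(w)|\le\|F_2\|_{2\mu}\le r^{\ell+1}\|F\|_\vartheta\le\tau/2.$$
Since $G_-\le(a+F_1(w))_-+|F_2(w)|$, it suffices to prove
$$\mathbb E(a+F_1(w))_-\le e^{-L}/2.\tag{9}$$

This is immediate when $\ell=0$. If $\ell\ge1$, minimality gives $\tau<2C_1r^\ell\max(a,\tau)$. As $2C_1r<1$, it follows that $a>\tau$ and $\tau/a<2C_1r^\ell$.

Put $\phi=F_1/a$. Deleting terms does not increase our norms, so $\|\phi\|_\vartheta\le C_1$. Since $\phi$ has no constant term in this expansion, (8) gives $\|\phi\|_{6\mu q}\le\frac13$. For $1\le|I|\le\ell$, (6) and (8) give
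$$\|\partial_I\phi\|_\vartheta\le2C_1^24^{|I|}r^\ell\le(9q)^{-|I|},$$
and $\partial_I\phi=0$ for $|I|>\ell$. In each term of (7) with $I\ne\emptyset$, apply this bound to $q-2$ of the $q$ factors. Then
$$
\begin{aligned}
\mathbb E\phi(w)^q&\le3^{-q}+\sum_{I\ne\emptyset}\big(\mu q^23^{2-q}\big)^{|I|}\|\partial_I\phi\|_{\vartheta/2}^2\\
&\le3^{-q}+\frac{3^{2-q}}{C_1^2}\sum_I(\vartheta/2)^{|I|}\|\partial_I\phi\|_{\vartheta/2}^2\\
&\le10\cdot3^{-q}\ \le\ e^{-L}/2,
\end{aligned}
$$
where the last line uses (3). Finally, $(a+F_1)_-=a(1+\phi)_-\le\phi^q$, because $a\le1$. This proves (9). Hence $\mathbb EG_-\le\tau/2+e^{-L}/2\le\frac12\Pr[g(Z)=\frac12]+e^{-L}$. ∎

### A.4 Proof of Theorem 1

Set $L=\log m$, $s=\lfloor c_0(m-1)/L^3\rfloor$, $v=m-1+s$ and $\mu=s/v$. For large $m_0$, Lemma 3 applies to these parameters. The learner proceeds as follows.

1. Take $n-s$ labeled points, denoted $S_0$.
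2. Draw $K$ as in Lemma 3. If $|K|>3s/4$, stop and return an arbitrary classifier.
3. Form inputs $x_1,\dots,x_v$, using further labeled points for $i\in K$ and unlabeled points for the other indices.
4. For each input $x$, compute $G(x)$ by (2) from the function $g_x(z)=g(S_0\cup\{(x_i,z_i)\}_{i\le v},x)$.
5. Draw one uniform threshold $\xi\in[0,1]$, and set $f'(x)=1$ exactly when $G(x)>\xi$.

The learner uses at most $n-s/4$ labels and $v\le2m$ unlabeled points. By Chernoff's inequality, it stops in step 2 with probability at most $e^{-s/24}$.

Consider the version that never stops. Attach unobserved true labels to the unlabeled points, so that $(x_i,y_i)_{i\le v}$ is an i.i.d. sample from $\mathcal D$, independent of $K$. Condition on this sample, on $S_0$ and on the test point $(X,Y)$. By Lemma 2, both $g_X$ and $1-g_X$ satisfy the hypothesis of Lemma 3. Their estimators are $G(X)$ and $1-G(X)$.

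If $Y=-1$, the conditional probability of a mistake is at most
$$\mathbb EG(X)_+=\mathbb EG(X)+\mathbb EG(X)_-\le\mathbb Eg_X(Z)+\tfrac12\Pr[g_X(Z)=\tfrac12]+\frac1m.$$
If $Y=1$, the same bound holds with $1-g_X$ in place of $g_X$.

Unconditionally, $S_0\cup\{(x_i,Z_i)\}_{i\le v}$ consists of $n$ clean and $m-1$ randomly labeled points, so it has the law of $W$. Averaging and applying Lemma 2 gives
$$\mathbb E\mathcal E_{\mathcal D}(f')\le\bar e+\frac{e^--e^+}2+\frac1m+e^{-s/24}=e^-+\frac1m+e^{-s/24}.$$
For large $m_0$, the last two terms sum to at most $1/(2\sqrt m)$. Lemma 1 completes the proof. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 2

**An identity.** Now let $W$ consist of $N-1$ independent draws from $\rho\mathcal D+(1-\rho)\widetilde{\mathcal D}$, and put $e^*=\mathcal E_{\mathcal D}(f^*)$. Given the status of one training point, the others have the law of $W$. The calculation in Lemma 1 is therefore exact, and $\mathbb EB=e^-$.

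The expected training error of $\hat f$ is $\rho e^++(1-\rho)(1+e^+-e^-)/2$. That of $f^*$ is $\rho e^*+(1-\rho)/2$. Subtracting gives $\Gamma=\rho(\bar e-e^*)-(e^--e^+)/2$, and hence
$$\mathbb EB+\Gamma=e^*+(1+\rho)(\bar e-e^*).\tag{10}$$

**The learner.** Retain each clean point independently with probability $1/(2-\rho)$. Hold out the other clean points and put fresh unlabeled inputs in their positions. The holdout set has expected size $n(1-\rho)/(2-\rho)=nm/(n+2m)$.

Use the first $N-1$ positions. With unobserved labels attached, they form an i.i.d. sample $(x_i,y_i)$ from $\mathcal D$, and each label is revealed independently with probability $\rho/(2-\rho)$. Set $w_i=(2-\rho)y_i$ if the label is revealed, and $w_i=0$ otherwise. For an input $x$, let $g_x$ be the multilinear extension of $z\mapsto g(\{(x_i,z_i)\}_i,x)$, and put $G=g_x(w)$. Predict $1$ when $(1+\rho)G-\rho/2$ exceeds a uniform threshold in $[0,1]$.

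**Its error.** Condition on all the pairs $(x_i,y_i)$. Let $z_i$ be independent signs with mean $\rho y_i$. Unconditionally, $\{(x_i,z_i)\}_i$ then has the law of $W$. Each $w_i$ has the same mean as $z_i$, and
$$\frac{\operatorname{Var}w_i}{\operatorname{Var}z_i}=\frac{2\rho(1-\rho)}{1-\rho^2}=4t\le1,\qquad\text{where }t=\frac\rho{2(1+\rho)}.$$
Put $a=\mathbb Eg_x(z)$. Expanding $g_x$ around the common mean shows that $\mathbb EG=a$ and $\operatorname{Var}G\le4t\operatorname{Var}g_x(z)\le4ta$. The probability of predicting $1$ is thus at most
$$(1+\rho)\,\mathbb E(G-t)_+\le\frac{1+\rho}2\Big(a-t+\sqrt{(a-t)^2+4ta}\Big)=(1+\rho)a.$$
Applying the same argument to $1-g_x$, the probability of predicting $-1$ is at most $(1+\rho)(1-a)$.

At every $x$, therefore, $f'$ disagrees with $f^*$ at most $1+\rho$ times as often as the rule $g$ does. Excess error is the integral of this disagreement probability against the nonnegative weight $|\mathbb E[Y\mid X=x]|$. Hence $\mathbb E\mathcal E_{\mathcal D}(f')-e^*\le(1+\rho)(\bar e-e^*)$, and (10) proves the theorem. ∎

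### B.2 Proof of Theorem 3

Let $\psi(t)$ be the Kullback–Leibler divergence of a sign with mean $t$ from a uniform sign. Since $\psi(t)\sim t^2/2$ as $t\to0$, we can choose $\gamma,\beta',\beta>0$ with
$$(1-\epsilon)\rho^2\psi(\gamma)<\beta'<\beta<\psi(\rho\gamma).$$
Put $d=\lfloor\beta N/\log2\rfloor$, and let $\mathcal F_N$ consist of the $2^d$ parities $x^I$ on $\{-1,1\}^d$. Under $\mathcal D_I$, the input $X$ is uniform and $Y$ is $X^I$ times an independent sign with mean $\gamma$.

**RATT succeeds.** The empirical correlation of $x^I$ with the $N$ training labels tends to $\rho\gamma$. For $J\ne I$, the products of $x_i^J$ with the training labels are independent uniform signs. Choose $0<t<\rho\gamma$ with $\psi(t)>\beta$. By Chernoff's inequality, the probability that some $J\ne I$ has correlation at least $t$ is at most $2^de^{-N\psi(t)}\to0$. So ERM returns $x^I$ with probability tending to one. The law of large numbers then gives $B\to(1-\gamma)/2$.

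**Fewer labels do not suffice.** We may assume the learner receives exactly $\lfloor(1-\epsilon)\rho^2N\rfloor$ labeled points. Unlabeled points count as internal randomness, since their law is known. Let $Q$ be the law under which all labels are uniform and independent of the inputs. By the law of large numbers, the likelihood ratio of the sample with respect to $Q$ is at most $e^{\beta'N}$ with probability $1-o(1)$ under $\mathcal D_I$, uniformly in $I$.

Let $c_I=\mathbb E_X[f'(X)X^I]$ for the learner's output $f'$. Parseval's identity gives $\sum_Ic_I^2=1$, so
$$2^{-d}\sum_I\mathbb E_{\mathcal D_I}c_I^2\le o(1)+e^{\beta'N}2^{-d}\,\mathbb E_Q\sum_Ic_I^2=o(1).$$
Since $\mathcal E_{\mathcal D_I}(f')=(1-\gamma c_I)/2$, the expected error averaged over $I$ is $\frac12-o(1)$. ∎

## C Proofs from Section 5

### C.1 Lower bound in Theorem 4

Fix $m$ and a valid certificate $U$. We use two constructions.

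**Too few random labels.** Put $b=\frac14\min\{1,\sqrt{k/m}\}$. Let $X$ be uniform on $\{1,\dots,M\}$, with $M\to\infty$. Let $Y=f^*(X)$, where $f^*$ is a uniformly random function into $\{1,2\}$. Consider two experiments.

- In the first, $\mathcal F=\{f^*\}$.
- In the second, a set $T$ contains each input independently with probability $b$. The class consists of all functions into $\{1,2\}$ that agree with $f^*$ outside $T$. Ties favor more disagreements with $f^*$.

With probability $1-o(1)$, all training inputs are distinct. Condition on such inputs. The observations at different inputs are then independent, and we compare them one at a time.

At an unsampled input, $\hat f$ is uniform on $\{1,2\}$ in both experiments. The same holds at an input whose random label is outside $\{1,2\}$. At a clean input, the label is uniform on $\{1,2\}$ and $\hat f$ equals it in both experiments. At an input whose random label lies in $\{1,2\}$, $\hat f$ matches that label with probability $\frac12$ in the first experiment and $(1+b)/2$ in the second.

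The Kullback–Leibler divergence of the second law of $(S,\widetilde S,\hat f)$ from the first is therefore at most $2mb^2/k\le\frac18$. By Pinsker's inequality, the unconditional laws are within total variation $\frac14+o(1)$.

In the second experiment, $\hat f$ errs on every unsampled point of $T$. Its error exceeds $b/2$ with probability $1-o(1)$, so validity gives $\Pr[U\ge b/2]\ge0.9-o(1)$. For large $M$, this event has probability at least $0.6$ in the first experiment. Hence some realizable singleton class has
$$\mathbb EU\ge c\min\{1,\sqrt{k/m}\}.\tag{11}$$

**Too many random labels.** Put
$$p=\min\Big\{\frac1d,\ \max\Big(\frac1{10n},\frac m{50kn^2}\Big)\Big\}.$$
Give mass $p$ to each input $1,\dots,d$ and the remaining mass to $0$. All true labels are $1$. Let $\mathcal F$ consist of the $2^d$ functions into $\{1,2\}$ with $f(0)=1$, with ties favoring label $2$.

Fix an input $j\ge1$. Let $A_j$ count its clean occurrences, and let $Z_j$ be its number of random labels $2$ minus its number of random labels $1$. These variables are independent, and ERM errs at $j$ when $Z_j\ge A_j$.

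The variable $Z_j$ is a sum of $\mathrm{Bin}(m,2p/k)$ uniform signs. By Fact 2 and Jensen's inequality, its largest atom is at most $\min\{1,\sqrt{k/(2mp)}\}$. By symmetry and the choice of $p$,
$$\Pr[Z_j\ge A_j]\ge\tfrac12-np\min\{1,\sqrt{k/(2mp)}\}\ge0.4.$$
It follows that, with probability at least $\frac13$, ERM errs on at least a tenth of the $d$ inputs. Validity gives $\Pr[U\ge dp/10]\ge\frac13-\frac1{10}$, so
$$\mathbb EU\ge c\min\Big\{1,\frac dn+\frac{dm}{kn^2}\Big\}.\tag{12}$$

Finally, $\max\{\sqrt{k/m},\,dm/(kn^2)\}\ge(d/n^2)^{1/3}$ for every $m$. Together, (11) and (12) prove the lower bound. ∎

### C.2 Upper bound in Theorem 4

Take $m=k\ell$ for an integer $\ell\ge n$. Let $H(f)$ count the points of $\widetilde S$ whose assigned label $f$ predicts. Let $U$ be the projection onto $[0,1]$ of
$$\mathcal E_S(\hat f)+\frac{H(\hat f)}\ell-1+C\bigg(\sqrt{\frac{\mathcal E_S(\hat f)}n}+\frac1n+\frac1{\sqrt\ell}\bigg).\tag{13}$$
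The first three terms form the multiclass leading term of Garg et al.

**Validity.** Split $\widetilde S$ into its correctly labeled part $\widetilde S_C$ and its mislabeled part $\widetilde S_M$. Call their sizes $m_C,m_M$, and write $H=H_C+H_M$ accordingly. We apply Chebyshev's inequality three times, each with failure probability at most $1/30$.

First, $|m_C-\ell|\le C\sqrt\ell$. This also gives $|m_M/(k-1)-\ell|\le C\sqrt\ell$.

Second, condition on the two sizes and on $S\cup\widetilde S_C$. For fixed $f$, the count $H_M(f)$ has mean $\overline H(f)=m_M\mathcal E_{\mathcal D}(f)/(k-1)$ and variance at most $2\ell$. Let $\Psi(f)$ count correct predictions on $S\cup\widetilde S_C$, and let $f^\circ$ maximize $\Psi+\overline H$. Since $\hat f$ maximizes $\Psi+H_M$,
$$(H_M-\overline H)(\hat f)\ge(H_M-\overline H)(f^\circ)\ge-C\sqrt\ell.$$
The last step is Chebyshev's inequality, which applies because $f^\circ$ is fixed by the conditioning. Thus $H_M(\hat f)\ge\ell\,\mathcal E_{\mathcal D}(\hat f)-C\sqrt\ell$.

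Third, let $\eta$ be the error rate of $\hat f$ on $S\cup\widetilde S_C$. Given this pooled multiset and $\widetilde S_M$, the classifier is fixed and $S$ is a uniformly random $n$-subset. Hence $|\eta-\mathcal E_S(\hat f)|\le C\sqrt{\eta/n}$, which implies
$$|\eta-\mathcal E_S(\hat f)|\le C\big(\sqrt{\mathcal E_S(\hat f)/n}+1/n\big).$$
The number of mistakes on $\widetilde S_C$ is $m_C\eta+n(\eta-\mathcal E_S(\hat f))$. Since $n\le\ell$,
$$H_C(\hat f)/\ell\ge1-\mathcal E_S(\hat f)-2|\eta-\mathcal E_S(\hat f)|-C/\sqrt\ell.$$
Adding the bounds on $H_M$ and $H_C$ shows that (13) is valid when its constant is large enough.

**Expected size.** Suppose $f^*\in\mathcal F$ has zero error and $|\mathcal F|\le2^d$. Put $A_f=n\mathcal E_S(f)$ and $Z_f=H(f)-H(f^*)$. For fixed $f$, these are independent. The first is $\mathrm{Bin}(n,\mathcal E_{\mathcal D}(f))$. The second is a sum of $m$ independent variables in $\{-1,0,1\}$, taking each nonzero value with probability $\mathcal E_{\mathcal D}(f)/k$. With $\lambda=n/(10\ell)\le0.1$,
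$$\mathbb Ee^{\lambda(2Z_f-A_f)}\le\exp\Big(\mathcal E_{\mathcal D}(f)\big[2\ell(\cosh2\lambda-1)-n(1-e^{-\lambda})\big]\Big)\le1.$$
By Jensen's inequality, $\mathbb E\max_f(2Z_f-A_f)\le\log|\mathcal F|/\lambda\le10d\ell/n$.

Comparing $\hat f$ with $f^*$ gives $0\le A_{\hat f}\le Z_{\hat f}$, so $Z_{\hat f}\le2Z_{\hat f}-A_{\hat f}$. Therefore
$$\mathbb E\mathcal E_S(\hat f)\le\frac{10d\ell}{n^2},\qquad\mathbb E\Big(\frac{H(\hat f)}\ell-1\Big)_+\le\frac{10d}n+\frac1{\sqrt\ell},$$
where the second bound also uses $H(f^*)\sim\mathrm{Bin}(m,1/k)$. Since $\ell\ge n$, we conclude that
$$\mathbb EU\le C\Big(\frac{d\ell}{n^2}+\frac1{\sqrt\ell}\Big).$$
Choosing $\ell=\max\{n,\lceil(n^2/d)^{2/3}\rceil\}$ proves the upper bound. ∎
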